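\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Upper and lower bounds for the simplex method with the nested largest distance rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitahara bounded the number of basic feasible solutions (BFSs) generated by Pan's largest distance rule. His bound is polynomial in the size of the problem, the ratio $\gamma/\delta$ of the largest to the smallest positive element of the BFSs, and the ratio $1/\beta$ of the largest to the smallest column norm. It holds for degenerate problems. The rule that performed best in Pan's experiments, however, is a variant with nested pricing. We ask whether the bound carries over to this variant, and find that $\beta$ and degeneracy exchange roles. For nondegenerate problems, we prove a bound that is linear in $\gamma/\delta$ up to a logarithm and does not involve $\beta$. The same proof covers cyclic partial pricing and the rules of Cunningham and Zadeh. For degenerate problems, the nested rule can generate exponentially many different BFSs even when $\beta=1$ and $\gamma/\delta\le4$. A perturbation of this example shows that the exponent of $\gamma/\delta$ in our bound for the nested rule is optimal.
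\end{abstract}

\section{Introduction}
\subsection{Background}
Consider a linear programming problem (LP) in standard form with $m$ constraints and $n$ variables. Let $\gamma$ and $\delta$ be the largest and the smallest positive element of its basic feasible solutions (BFSs). Extending Ye's work on Markov decision problems \cite{ye}, Kitahara and Mizuno \cite{km2013} bounded the number of different BFSs generated by Dantzig's rule by
\begin{equation}\label{eq:km}
(n-m)\left\lceil \frac{m\gamma}{\delta}\log\frac{m\gamma}{\delta}\right\rceil .
\end{equation}
Pan's largest distance rule \cite{pan-ld} divides each reduced cost by the norm of its column before comparing. For this rule, Kitahara \cite{kitahara} obtained the bound
\begin{equation}\label{eq:kitahara}
(n-m)\left\lceil \frac{m\gamma}{\beta\delta}\log\frac{m\gamma}{\delta}\right\rceil ,
\end{equation}
where $\beta$ is the smallest column norm divided by the largest. Neither bound assumes nondegeneracy.

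The experiments \cite{pan-fast} cited as motivation in \cite{kitahara} concern a different rule, which combines the largest distance criterion with \emph{nested pricing} \cite{pan-nested}. It makes a list of the variables with negative reduced cost, and considers only these until each has entered the basis or lost its negative reduced cost. We call such a period a \emph{round}.

The proofs of \eqref{eq:km} and \eqref{eq:kitahara} compare the reduced cost of the entering variable with the most negative one in the same dictionary. Under nested pricing, this comparison is available only for the first pivot of a round. This raises the question of the present paper: \emph{does the nested largest distance rule satisfy a bound like \eqref{eq:kitahara}?}

\subsection{Main contributions}
For nondegenerate LPs, it satisfies a bound free of $\beta$. The number of rounds is at most \eqref{eq:km}, the bound for Dantzig's rule, and a round has at most $n-m$ iterations (Theorem \ref{thm:free}). The reason is that the objective value plus $\delta$ times the reduced cost of any fixed variable never increases, whatever the pivoting rule. Hence it is enough that every variable receives attention from time to time. This also gives bounds polynomial in $n$ and $\gamma/\delta$ for cyclic partial pricing and for four history-based rules, including those of Cunningham and Zadeh (Theorem \ref{thm:other}). These four rules use only the signs of the reduced costs.

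For degenerate LPs, no such bound holds. We construct LPs with $n=16d$, $\beta=1$ and $\gamma/\delta\le 4$ on which the nested rule generates $2^d$ different BFSs (Theorem \ref{thm:deg}). On the same LPs, \eqref{eq:kitahara} is $O(d^2\log d)$. A nondegenerate version needs $2^d$ rounds and has $\gamma/\delta=O(d^32^d)$, so the exponent of $\gamma/\delta$ in our upper bound cannot be lowered (Theorem \ref{thm:tight}).

The following table gives the worst-case number of different BFSs when $\gamma/\delta\le4$.
\begin{center}
\begin{tabular}{l|ll}
 & nondegenerate, any $\beta$ & degenerate, $\beta=1$\\ \hline
largest distance & exponential (Proposition \ref{prop:plain}) & polynomial \cite{kitahara}\\
nested largest distance & polynomial (Theorem \ref{thm:free}) & exponential (Theorem \ref{thm:deg})
\end{tabular}
\end{center}
A small safeguard makes the nested rule polynomial in both columns (Proposition \ref{prop:safe}).

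\subsection{Notations and the structure of the paper}
Norms are Euclidean and logarithms are natural. Following \cite{kitahara}, we write $\lceil r\rceil$ for the least integer strictly greater than $r$.

Section 2 defines the rules and reviews earlier work. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 gives concluding remarks.

\section{Preliminaries and existing research}
\subsection{Linear programming and the simplex method}
We study the problem
\begin{equation}\label{primal}
\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,
\end{equation}
where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$. Its dual is to maximize $b^\top y$ subject to $A^\top y+s=c$ and $s\ge0$.

For a basis $B$, put $\bar A=A_B^{-1}A$ and $\bar c=c-\bar A^\top c_B$. We index the rows of $\bar A=(\bar a_{ij})$ by the basic variables. The reduced cost $\bar c_j$ is defined for every $j$ and is zero for $j\in B$. A variable is \emph{improving} if its reduced cost is negative. In a pivot, an improving variable $x_q$ enters the basis, and a variable $x_i$ minimizing $x_i/\bar a_{iq}$ over the rows with $\bar a_{iq}>0$ leaves. The method stops when no variable is improving. The LP is \emph{nondegenerate} if every BFS has $m$ positive elements.

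Iteration $t$ moves from the basis $B^t$ to the basis $B^{t+1}$, and its entering index is $q_t$. The BFS and the reduced cost vector of $B^t$ are $x^t$ and $\bar c^{\,t}$.

\subsection{Pivoting rules}\label{sec:rules}
{\bf Largest distance rule \cite{pan-ld}}: Choose an improving variable minimizing $\bar c_j/\|a_j\|$.

\medskip\noindent
{\bf Nested largest distance rule \cite{pan-nested,pan-fast}}: We state the rule with optimality tolerance zero. It keeps a list $J$, which is initially empty. Each iteration has three steps.
\begin{enumerate}
\item Delete from $J$ every index whose current reduced cost is nonnegative.
\item If $J$ is empty, let $J$ be the set of all improving indices. If there are none, stop. Otherwise a new \emph{round} begins with this iteration.
\item Choose $q\in J$ minimizing $\bar c_q/\|a_q\|$, let $x_q$ enter, and delete $q$ from $J$.
\end{enumerate}
Other criteria in step 3 give other \emph{nested rules}. If $\beta=1$, the rule above is the nested version of Dantzig's rule.

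\medskip\noindent
{\bf Cyclic partial pricing}: The variables are divided into $G$ fixed groups. The groups are scanned cyclically, starting after the one used last. In the first group with an improving variable, choose the most negative reduced cost.

\medskip\noindent
{\bf History-based rules \cite{cunningham,zadeh}}: Cunningham's round-robin rule is cyclic partial pricing with $n$ groups of size one. Zadeh's rule chooses an improving variable that has entered least often so far. The least recently entered rule and the least recently basic rule choose an improving variable for which the named event lies furthest in the past. An event that has never happened counts as the oldest. Ties may be broken arbitrarily.

\subsection{Parameters}
Every positive element of every BFS lies in $[\delta,\gamma]$, and $\beta=\min_j\|a_j\|/\max_j\|a_j\|$. With $z^*$ the optimal value, we put
\[
g_t=c^\top x^t-z^*,\qquad \Delta_t=-\min_j\bar c_j^{\,t}.
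\]
We write $\bar g$ for the least value of $c^\top x-z^*$ over all nonoptimal BFSs.

\subsection{Assumptions}
As in \cite{km2013,kitahara}, the matrix $A$ has rank $m$, the primal and dual problems have optimal basic solutions $x^*$ and $(y^*,s^*)$, and the initial BFS $x^0$ is not optimal. No column of $A$ is zero. Nondegeneracy is assumed only where stated.

\subsection{Previous research}
Besides \eqref{eq:km} and \eqref{eq:kitahara}, Tano, Miyashiro and Kitahara \cite{tano} proved a bound for the steepest edge rule on nondegenerate LPs. It has $m^{3/2}(\gamma/\delta)^2$ in place of the first factor $m\gamma/\delta$ in \eqref{eq:km}. Kitahara and Mizuno \cite{km-any} gave a bound for arbitrary entering rules. That bound contains the ratio of the largest to the smallest absolute value of a negative reduced cost, which can be exponential even when $\gamma/\delta$ is constant. They also showed that \eqref{eq:km} is nearly attained on a Klee--Minty problem \cite{km2011}. We know of no earlier bound in terms of $m$, $n$ and $\gamma/\delta$ alone for the nested largest distance rule, or for partial pricing and history-based rules on general LPs.

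The idea of dividing a run into periods in which every variable is examined comes from the study of stalling in the network simplex method, where such periods are called stages \cite{cunningham,ghk}. Those analyses use the tree structure of the bases. Lemma \ref{lem:mono} below plays the corresponding role for general LPs.

Our lower bounds start from the Klee--Minty cube \cite{kleeminty} and are in the spirit of deformed products \cite{az}. Black \cite{black} gave exponential examples for steepest edge rules in arbitrary norms. Lower bounds for the rules of Zadeh and Cunningham were obtained from Markov decision problems \cite{friedmann,af}. From these last constructions we borrow the idea of making a valuable move require several pivots and interrupting it repeatedly. Our construction must in addition keep $\gamma/\delta$ bounded, which Theorem \ref{thm:free} shows to be impossible without degeneracy.

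\section{Analysis of the nested largest distance rule}
\subsection{Technical results}
\begin{lemma}[Kitahara and Mizuno \cite{km2013}]\label{lem:km}
Under any pivoting rule, $g_t\le m\gamma\Delta_t$.
\end{lemma}
\begin{proof}
We have $z^*=c^\top x^t+(\bar c^{\,t})^\top x^*$, and the elements of $x^*$ sum to at most $m\gamma$.
\end{proof}

The next lemma says that a reduced cost can rise only if the objective value falls by a proportional amount.

\begin{lemma}\label{lem:mono}
Let problem \eqref{primal} be nondegenerate. Under any pivoting rule and for every index $j$, the sequence $g_t+\delta\,\bar c_j^{\,t}$ is nonincreasing in $t$.
\end{lemma}
\begin{proof}
Suppose that $x_q$ enters and $x_i$ leaves in iteration $t$, and let $\bar A$ belong to $B^t$. The pivot formulas are
\[
\bar c_j^{\,t+1}-\bar c_j^{\,t}=-\bar c_q^{\,t}\,\frac{\bar a_{ij}}{\bar a_{iq}},
\qquad
g_t-g_{t+1}=-\bar c_q^{\,t}\,\frac{x_i^t}{\bar a_{iq}} .
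\]
Since $x_i^t>0$, they give
\[
\bar c_j^{\,t+1}-\bar c_j^{\,t}=\frac{\bar a_{ij}}{x_i^t}\,(g_t-g_{t+1}).
\]
It therefore suffices to show that $\bar a_{ij}/x_i^t\le1/\delta$.

This is clear if $\bar a_{ij}\le0$. If $j$ is basic and $\bar a_{ij}>0$, then $j=i$ and $\bar a_{ij}=1$, and we use $x_i^t\ge\delta$. Finally, let $j$ be nonbasic with $\bar a_{ij}>0$. Apply the ratio test to column $j$, regardless of the sign of its reduced cost. It produces a BFS in which $x_j$ is basic and $x_j\le x_i^t/\bar a_{ij}$. By nondegeneracy, this value of $x_j$ is positive, so it is at least $\delta$.
\end{proof}

For $t<t'$, the \emph{block} $[t,t')$ consists of iterations $t,\dots,t'-1$. We call it a \emph{sweep} if every index $j$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(i)] $\bar c_j^{\,r}\ge0$ for some $r$ with $t\le r\le t'$;
\item[(ii)] $\bar c_j^{\,r}\ge\bar c_{q_r}^{\,r}$ for some $r$ with $t\le r<t'$.
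\end{itemize}
For $0<\alpha\le1$, we call it an \emph{$\alpha$-block} if $g_t>0$ and $g_{t'}\le(1-\alpha)g_t$. A single iteration of Dantzig's rule is a sweep. The progress guaranteed for such an iteration in \cite{km2013} is in fact made by every sweep.

\begin{lemma}\label{lem:sweep}
If problem \eqref{primal} is nondegenerate, every sweep is an $\alpha$-block with $\alpha=\delta/(m\gamma)$.
\end{lemma}
\begin{proof}
Let $[t,t')$ be a sweep. Every pivot strictly decreases the objective value, so $g_t>0$. Choose $j$ with $\bar c_j^{\,t}=-\Delta_t$. By Lemma \ref{lem:mono},
\[
g_r+\delta\,\bar c_j^{\,r}\le g_t-\delta\Delta_t\qquad(r\ge t).
\]
If (i) holds for $j$, then $g_{t'}\le g_r\le g_r+\delta\bar c_j^{\,r}$. If (ii) holds, the entering variable of iteration $r$ reaches a value of at least $\delta$, and so
\[
g_{t'}\le g_{r+1}\le g_r+\delta\,\bar c_{q_r}^{\,r}\le g_r+\delta\,\bar c_j^{\,r}.
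\]
In both cases $g_{t'}\le g_t-\delta\Delta_t$, and Lemma \ref{lem:km} completes the proof.
\end{proof}

\begin{lemma}\label{lem:round}
A round of a nested rule is a sweep with at most $n-m$ iterations.
\end{lemma}
\begin{proof}
The list starts with at most $n-m$ indices and shrinks in every iteration. Let the round be $[t,t')$. An index outside the initial list satisfies (i) with $r=t$. An index that enters during the round has reduced cost zero at the next basis. Every other index is deleted in step 1 at one of the bases $B^{t+1},\dots,B^{t'}$, and satisfies (i) there.
\end{proof}

\subsection{A bound that uses the objective values}
\begin{theorem}\label{thm:obj}
On a nondegenerate LP, the nested largest distance rule, and every other nested rule, stops after at most
\begin{equation}\label{eq:obj}
\left\lceil\frac{m\gamma}{\delta}\log\frac{g_0}{\bar g}\right\rceil
\end{equation}
rounds. More generally, no run of the simplex method on such an LP contains more disjoint sweeps than this.
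\end{theorem}
\begin{proof}
Suppose that there are $k$ disjoint sweeps and that the last begins at iteration $t$. Lemma \ref{lem:sweep} gives $\bar g\le g_t\le e^{-(k-1)\delta/(m\gamma)}g_0$, so $k$ is at most \eqref{eq:obj}. Rounds are sweeps by Lemma \ref{lem:round}.
\end{proof}

\subsection{A bound that does not use the objective values}
The following lemma is the variable elimination argument of \cite{ye,km2013}, stated for blocks. It does not require nondegeneracy.

\begin{lemma}\label{lem:count}
A run of the simplex method contains at most $(n-m)K$ disjoint $\alpha$-blocks, where $K=\lceil\alpha^{-1}\log(m\gamma/\delta)\rceil$.
\end{lemma}
\begin{proof}
We have $g_r=(s^*)^\top x^r$ for all $r$. If $g_t>0$, some index $j$ therefore satisfies $s_j^*x_j^t\ge g_t/m$. This index has $x_j^t>0$ and $s_j^*\ge g_t/(m\gamma)$. Once $K$ further $\alpha$-blocks are complete, every later solution $x^r$ satisfies
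\[
x_j^r\le\frac{g_r}{s_j^*}\le m\gamma\,e^{-\alpha K}<\delta ,
\]
and hence $x_j^r=0$.

Thus each successive group of $K$ blocks makes a new variable with $s_j^*>0$ vanish permanently. There are at most $n-m$ such variables. When all of them vanish, the gap is zero and no further $\alpha$-block can begin.
\end{proof}

\begin{theorem}\label{thm:free}
On a nondegenerate LP, the number of rounds of the nested largest distance rule, and of every other nested rule, is at most \eqref{eq:km}. The number of iterations is at most
\[
(n-m)^2\left\lceil\frac{m\gamma}{\delta}\log\frac{m\gamma}{\delta}\right\rceil .
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:sweep} and \ref{lem:round}, the rounds are disjoint $\alpha$-blocks with $\alpha=\delta/(m\gamma)$, each with at most $n-m$ iterations. Apply Lemma \ref{lem:count}.
\end{proof}

Lemma \ref{lem:round} uses only condition (i), which is unaffected by a positive scaling of the variables. We may therefore scale each variable so that its largest value in a BFS is one. This replaces $\gamma/\delta$ in both theorems by $\max_j\gamma_j/\delta_j$, where $\gamma_j$ and $\delta_j$ are the largest and smallest positive values of $x_j$ in a BFS. Variables that are never positive in a BFS are ignored. The bounds are then invariant under column scaling, as the largest distance criterion is.

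\subsection{Bounds for related rules}
\begin{theorem}\label{thm:other}
Let problem \eqref{primal} be nondegenerate, and let $S$ be the smaller of \eqref{eq:km} and \eqref{eq:obj}. Cyclic partial pricing with $G$ groups stops within $GS$ iterations. Each of the four history-based rules of Section \ref{sec:rules} stops within $nS$ iterations, however ties are broken.
\end{theorem}
\begin{proof}
The run is finite by nondegeneracy. By Theorem \ref{thm:obj} and Lemmas \ref{lem:sweep} and \ref{lem:count}, it contains at most $S$ disjoint sweeps. Any block that ends at the final basis is a sweep.

Under cyclic partial pricing, every group is scanned during any $G$ consecutive iterations. At that moment its members satisfy (i) or (ii). So these iterations form a sweep. Cunningham's rule is the case $G=n$.

Next consider the least recently entered rule or the least recently basic rule. Suppose that $j$ violates (i) in some block. Then $x_j$ is nonbasic and improving throughout the block. No variable enters twice in the block, because on the second occasion $x_j$ would have priority over it. The block thus has fewer than $n$ iterations. Hence any $n$ consecutive iterations form a sweep.

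For Zadeh's rule, let $C$ be the largest number of times that a variable enters. The run has at most $nC$ iterations. For $1\le k\le C$, let $t_k$ be the first iteration in which a variable enters for the $k$-th time. Just before it, no variable has entered more than $k-1$ times, and the chosen variable has the least count among the improving ones. So every variable that is improving at $B^{t_k}$ has entered exactly $k-1$ times. A variable that is improving at both $B^{t_k}$ and $B^{t_{k+1}}$ must then have entered in between. Thus every index satisfies (i) in $[t_k,t_{k+1})$. Together with the block from $t_C$ to the end, we obtain $C$ disjoint sweeps, and $C\le S$.
\end{proof}

For example, the LP of a Markov decision problem with $m$ states and discount factor $\rho$ is nondegenerate and has $\gamma/\delta\le m/(1-\rho)$ \cite{ye}. All these rules are therefore strongly polynomial for fixed $\rho$.

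For degenerate problems, define the \emph{safeguarded} nested largest distance rule by one extra instruction: if the first pivot of a round leaves the solution unchanged, empty the list. On nondegenerate LPs this changes nothing, so Theorems \ref{thm:obj} and \ref{thm:free} still apply.

\begin{proposition}\label{prop:safe}
On any LP, the number of iterations in which the safeguarded rule changes the solution is at most $n-m$ times \eqref{eq:kitahara}.
\end{proposition}
\begin{proof}
If a round changes the solution, then so does its first iteration $t$. This iteration follows the ordinary largest distance rule. As in \cite{kitahara}, comparison with the most negative reduced cost gives $-\bar c^{\,t}_{q_t}\ge\beta\Delta_t$, and hence $g_t-g_{t+1}\ge\beta\delta\Delta_t$. By Lemma \ref{lem:km}, the round is an $\alpha$-block with $\alpha=\beta\delta/(m\gamma)$. It has at most $n-m$ iterations, and Lemma \ref{lem:count} gives the result.
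\end{proof}

\section{Lower bounds}
\subsection{Technical results}
We first show that the column norms can be prescribed at little cost in $\gamma/\delta$.

\begin{lemma}\label{lem:norm}
Suppose that all elements of all feasible solutions of \eqref{primal} are at most $U$, and let $W_j>\|a_j\|$ for each $j$. Add variables $x_j'\ge0$ with cost zero and the constraints
\[
\omega_jx_j+W_jx_j'=(U+1)W_j,\qquad \omega_j=\sqrt{W_j^2-\|a_j\|^2}\qquad(j=1,\dots,n).
\]
Then the columns of $x_j$ and $x_j'$ both have norm $W_j$, and $1\le x_j'\le U+1$ on the feasible region. The new feasible bases are the old ones with all $x_j'$ added. Reduced costs and the outcomes of ratio tests are unchanged, and nondegeneracy is preserved.
\end{lemma}
\begin{proof}
The norms are immediate. If $x$ is feasible for \eqref{primal}, then $x_j'=U+1-(\omega_j/W_j)x_j$ lies in $[1,U+1]$. So $x_j'$ belongs to every feasible basis and never attains the minimum ratio. The remaining rows of a dictionary, including the objective row, are those of the original problem.
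\end{proof}

A routine use of the Klee--Minty cube now shows that Theorem \ref{thm:free} fails without nesting. It also introduces the counter that we use later.

\begin{proposition}\label{prop:plain}
For each $d\ge2$, there is a nondegenerate LP with $n=4d$ and $\gamma/\delta\le4$ on which the largest distance rule takes $2^d-1$ iterations.
\end{proposition}
\begin{proof}
Let $\theta=1/4$ and $\xi_{d+1}=0$. Minimize $\theta\xi_1$ subject to
\begin{equation}\label{eq:cube}
u_i=\xi_i-\theta\xi_{i+1}\ge0,\qquad v_i=1-\xi_i-\theta\xi_{i+1}\ge0\qquad(i=1,\dots,d).
\end{equation}
We regard this as a standard form LP in the $2d$ slacks. Feasible points have $\xi\in[0,1]^d$, so $1/2\le u_i+v_i\le1$. At a vertex, exactly one slack in each pair is zero and the other lies in $[1/2,1]$. Every such choice gives a vertex.

Put $e_i=1$ if $u_i$ is nonbasic and $e_i=-1$ otherwise, and let $\sigma_i=e_1\cdots e_i$. By substitution, the nonbasic variable of pair $i$ has reduced cost $\theta^i\sigma_i$. Apply Lemma \ref{lem:norm} with $U=1$, giving pair $i$ the norm $W8^{-i}$ for a large $W$. Then $\gamma/\delta\le4$, and the rule compares the numbers $2^i\sigma_i/W$.

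It therefore pivots in the last pair $k$ with $\sigma_k=-1$, which negates $\sigma_k,\dots,\sigma_d$. This lowers the integer
\begin{equation}\label{eq:counter}
\sum_{i:\ \sigma_i=-1}2^{d-i}
\end{equation}
by one. Starting from $\sigma=(-1,\dots,-1)$, we obtain $2^d-1$ iterations.
\end{proof}

\subsection{A family of problems}
To make the nested rule run through the same counter, we replace each pair in \eqref{eq:cube} by a thin hexagon and a segment. Crossing a hexagon takes two pivots. A pivot in the segment removes the first of them from the list unless it is the turn of that hexagon.

Fix $d\ge2$, $0<\theta<1/2$ and
\[
0\le\epsilon\le\epsilon_0=\frac{(1-2\theta)\theta^d}{32d^2}.
\]
For $\sigma\in\{-1,1\}^d$ and $1\le i\le d$, define
\[
\lambda_i(\sigma)=\frac{\sigma_d}{2}+\sum_{k=i+1}^d\Bigl(\sigma_d-\frac{1+\sigma_k}{2}\Bigr).
\]
If $\sigma_d=1$, the sum counts the indices $k>i$ with $\sigma_k=-1$. If $\sigma_d=-1$, each term of the sum is at most $-1$. Hence $\lambda_i=\sigma_d\ell_i$, where
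\begin{equation}\label{eq:ell}
\ell_i=\tfrac12\ \text{ if $\sigma_k=1$ for all $k>i$},\qquad \ell_i\ge\tfrac32\ \text{ otherwise}.
\end{equation}
Since $\lambda_i$ is affine in $\sigma$, we can write $\lambda_i(\sigma)=\sum_{k=0}^d\mu_{ik}\sigma_k$ with $\sigma_0=1$. The constants $\mu_{ik}$ satisfy $|\mu_{ik}|\le d$.

Take free variables $\xi,\zeta,\tau\in\mathbb R^d$, put $\xi_{d+1}=0$, and let
\[
f_k=\theta\xi_{k+1}+\theta^{-k}\sum_{i=1}^d\mu_{ik}\tau_i\qquad(k=0,\dots,d).
\]
Problem $L(d,\theta,\epsilon)$ is to minimize $f_0$ subject to the following eight inequalities for each \emph{level} $i=1,\dots,d$:
\begin{align*}
u_i^\pm&=\xi_i-f_i\pm\theta^{-i}\zeta_i\ge0, & w_i^\pm&=\epsilon\pm\zeta_i\ge0,\\
v_i^\pm&=1-\xi_i-f_i\pm\theta^{-i}\zeta_i\ge0, & p_i^\pm&=\tfrac14(2\epsilon+\zeta_i\pm\tau_i)\ge0 .
\end{align*}
The $8d$ slacks determine $(\xi,\zeta,\tau)$. Eliminating the free variables thus gives a standard form LP in the slacks, with $n=8d$ and $m=5d$. A set of $3d$ slacks is a nonbasis exactly when it determines $(\xi,\zeta,\tau)$. The reduced costs are then the coefficients of $f_0$ written in terms of those slacks.

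We number the variables so that all $u_i^-,v_i^-$ come first, then all $u_i^+,v_i^+$, and then the rest. Ties in the ratio test are broken by the smallest index.

Every feasible point satisfies
\begin{equation}\label{eq:small}
|\zeta_j|\le\epsilon,\qquad|\tau_j|\le3\epsilon\qquad(j=1,\dots,d).
\end{equation}

\begin{lemma}\label{lem:apart}
Suppose that \eqref{eq:small} holds and that $u_j^\pm,v_j^\pm\ge0$ for all $j>i$. Then the sum of either of $u_i^\pm$ and either of $v_i^\pm$ lies in $[(1-2\theta)/2,\,2]$.
\end{lemma}
\begin{proof}
Put $\eta=3(1-2\theta)/32$. By the choice of $\epsilon_0$, we have $|f_j-\theta\xi_{j+1}|\le\eta$ and $|\theta^{-j}\zeta_j|\le\eta/2$ for all $j$. If $\xi_{j+1}\in[-2\eta,1+2\eta]$, then $f_j\in[-2\eta,\theta+2\eta]$. For $j>i$, the inequalities $f_j\le\xi_j\le1-f_j$ then give $\xi_j\in[-2\eta,1+2\eta]$.

Induction downward from $\xi_{d+1}=0$ yields $f_i\in[-2\eta,\theta+2\eta]$. The sum in question differs from $1-2f_i$ by at most $\eta$. So it lies in $[1-2\theta-5\eta,\,1+5\eta]$, which is contained in the stated interval.
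\end{proof}

\begin{lemma}\label{lem:param}
If $\epsilon>0$, then $L(d,\theta,\epsilon)$ is nondegenerate, all slacks are at most $2$ on the feasible region, and $\delta\ge\epsilon/2$. In $L(d,1/4,0)$, all slacks are at most $1$ on the feasible region, and $\delta\ge1/2$.
\end{lemma}
\begin{proof}
Let $\epsilon>0$. The upper bound follows from \eqref{eq:small} and Lemma \ref{lem:apart}. Consider one level at a feasible point. Since $p_i^++p_i^-\ge\epsilon/2$, at most one of $p_i^\pm$ is zero. A $u$-slack and a $v$-slack cannot both be zero, and neither can both $w$-slacks. If both $u$-slacks or both $v$-slacks are zero, then $\zeta_i=0$ and both $w$-slacks are positive. So a level has at most three zeros.

A BFS has at least $3d$ zeros. It thus has exactly three in each level, which proves nondegeneracy and forces $\zeta_i\in\{0,\pm\epsilon\}$. The positive $p$-slack is at least $\epsilon/2$, and a positive $w$-slack is at least $\epsilon$. One of the pairs $u_i^\pm$ and $v_i^\pm$ contains a zero, and its other member is $0$ or $2\theta^{-i}\epsilon$. Both members of the other pair are at least $(1-2\theta)/2\ge\epsilon$.

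If $\epsilon=0$, then \eqref{eq:small} forces $\zeta=\tau=0$. The $w$- and $p$-slacks vanish, and the feasible region is the cube \eqref{eq:cube} with each slack listed twice. The claim follows as in Proposition \ref{prop:plain}.
\end{proof}

\subsection{Dictionaries and rounds}
A \emph{state} assigns to each level $i$ two signs $e_i,\pi_i\in\{-1,1\}$ and the label \emph{closed} or \emph{open}. Write $h_i^\pm$ for $u_i^\pm$ if $e_i=1$ and for $v_i^\pm$ if $e_i=-1$. Write $\hat h_i^\pm$ for the other pair. Let $p_i$ be the $p$-slack with superscript $\pi_i$, and $\hat p_i$ the other one. The nonbasic variables of the state are
\[
h_i^+,\ h_i^-,\ p_i\quad\text{in a closed level},\qquad w_i^-,\ h_i^-,\ p_i\quad\text{in an open level}.
\]
Put $\sigma_i=e_1\cdots e_i$ and $\kappa_i=\pi_i\lambda_i(\sigma)$.

\begin{lemma}\label{lem:dict}
Every state defines a feasible basis, at which $\hat h_i^\pm>0$ for all $i$. The reduced costs in level $i$ are
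\[
\begin{array}{llll}
\text{closed:}\quad& \bar c(p_i)=4\kappa_i,\quad & \bar c(h_i^+)=\theta^i(\sigma_i-\kappa_i)/2,\quad & \bar c(h_i^-)=\theta^i(\sigma_i+\kappa_i)/2;\\[3pt]
\text{open:}& \bar c(p_i)=4\kappa_i, & \bar c(w_i^-)=\kappa_i-\sigma_i, & \bar c(h_i^-)=\theta^i\sigma_i .
\end{array}
\]
\end{lemma}
\begin{proof}
The definitions of the slacks give the identities
\begin{gather}
\zeta_i=\theta^i\,\frac{h_i^+-h_i^-}{2}=\epsilon-w_i^-,\qquad \tau_i=\pi_i(4p_i-2\epsilon-\zeta_i),\label{eq:id1}\\
\xi_i=\frac{1-e_i}{2}+e_i\Bigl(f_i+\frac{h_i^++h_i^-}{2}\Bigr).\label{eq:id2}
\end{gather}
The nonbasic variables determine $\zeta$, $\tau$ and all $h_i^\pm$ by \eqref{eq:id1}. They then determine $\xi_d,\dots,\xi_1$ in turn by \eqref{eq:id2}. So the state defines a basis.

At its basic solution, $\zeta_i$ is $0$ in a closed level and $\epsilon$ in an open level. Hence \eqref{eq:small} holds, and $w_i^\pm$, $p_i^\pm$ and $h_i^\pm$ are nonnegative. Since $h_i^-=0$, applying Lemma \ref{lem:apart} for $i=d,\dots,1$ in turn gives $\hat h_i^\pm>0$.

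By \eqref{eq:id2}, for $k=1,\dots,d$,
\[
\theta^{k-1}\sigma_{k-1}f_{k-1}-\theta^k\sigma_kf_k
=\text{const}+\theta^k\sigma_k\frac{h_k^++h_k^-}{2}+\sigma_{k-1}\sum_{i}\mu_{i,k-1}\tau_i .
\]
Also $\theta^d\sigma_df_d=\sigma_d\sum_i\mu_{id}\tau_i$. When we add these equations, the coefficient of $\tau_i$ becomes $\lambda_i(\sigma)$. Substituting for $\tau_i$ from \eqref{eq:id1}, we get
\[
f_0=\text{const}+\sum_{i=1}^d\Bigl(\theta^i\sigma_i\frac{h_i^++h_i^-}{2}+4\kappa_ip_i-\kappa_i\zeta_i\Bigr).
\]
In a closed level, substitute $\zeta_i=\theta^i(h_i^+-h_i^-)/2$. In an open level, substitute $h_i^+=h_i^-+2\theta^{-i}\zeta_i$ and $\zeta_i=\epsilon-w_i^-$. This gives the stated coefficients.
\end{proof}

Only four kinds of pivots will occur. Each leads from a state to a state.
\begin{center}
\begin{tabular}{l|llll}
pivot & level $i$ is & enters & leaves & effect\\ \hline
switch & closed or open & $p_i$ & $\hat p_i$ & $\pi_i$ is negated\\
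opening & closed & $h_i^+$ & $w_i^-$ & the level becomes open\\
closing & open & $w_i^-$ & $h_i^+$ & the level becomes closed\\
crossing & open & $h_i^-$ & $\hat h_i^-$ & $e_i$ is negated
\end{tabular}
\end{center}

\begin{lemma}\label{lem:ratio}
In each row of this table, if the stated variable enters, the ratio test selects the stated leaving variable.
\end{lemma}
\begin{proof}
The two states define feasible bases that differ by one exchange. If $\epsilon>0$, the claim follows from nondegeneracy.

Let $\epsilon=0$. The basic variables of level $i$ with value zero are
\[
\hat p_i=\zeta_i/2-p_i,\qquad w_i^+=\zeta_i,\qquad\text{and}\qquad
\begin{cases} w_i^-=-\zeta_i&\text{if the level is closed},\\ h_i^+=h_i^-+2\theta^{-i}\zeta_i&\text{if it is open}.\end{cases}
\]
By \eqref{eq:id1}, they depend only on the nonbasic variables of level $i$. In a switch, only $\hat p_i$ among them decreases. In an opening, $\zeta_i$ increases and only $w_i^-$ decreases. In a closing, $\zeta_i$ decreases and all three tie, and $h_i^+$ has the smallest index.

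In a crossing, none of them decreases. The step ends at the BFS of the new state, since that point is feasible and $\hat h_i^-$ reaches zero there. By Lemma \ref{lem:dict}, the variables that fall to zero are exactly $\hat h_i^+$ and $\hat h_i^-$. The latter has the smaller index.
\end{proof}

Now apply Lemma \ref{lem:norm} with all $W_j$ equal. Then $\beta=1$, and the nested largest distance rule chooses the most negative reduced cost on its list. Call a state \emph{ready} if $\pi_i=-\sigma_d$ for all $i$ and every level with $\sigma_i=-1$ is closed.

\begin{lemma}\label{lem:oneround}
Suppose that a round begins at a ready state.
\begin{itemize}
\item[(a)] If $k$ is the largest index with $\sigma_k=-1$, the round ends at a ready state in which exactly $\sigma_k,\dots,\sigma_d$ have been negated.
\item[(b)] If $\sigma=(1,\dots,1)$, the round ends at an optimal basis.
\end{itemize}
\end{lemma}
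\begin{proof}
(a) Until a crossing occurs, $\sigma$ is fixed. By Lemma \ref{lem:dict}, a pivot then changes reduced costs only in its own level. We have $\kappa_i=-\ell_i$ before the switch in level $i$ and $\kappa_i=\ell_i$ after it. By \eqref{eq:ell}, $\ell_i\ge3/2$ for $i<k$ and $\ell_i=1/2$ for $i\ge k$. Every level that is open at the start has $\sigma_i=1$.

The initial list therefore consists of all $p_i$, with reduced costs $-4\ell_i\le-2$, and of the variables below. The last two columns give their reduced costs before and after the switch in their level.
\[
\begin{array}{l|c|c|c}
\text{level}&\text{variable}&\text{before}&\text{after}\\ \hline
i<k,\ \text{closed}&h_i^-&\theta^i(\sigma_i-\ell_i)/2&\theta^i(\sigma_i+\ell_i)/2>0\\
i<k,\ \text{open}&w_i^-&-\ell_i-1&\ell_i-1>0\\
i=k&h_k^+&-\theta^k/4&-3\theta^k/4\\
i=k&h_k^-&-3\theta^k/4&-\theta^k/4\\
i>k,\ \text{open}&w_i^-&-3/2&-1/2
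\end{array}
\]
All other nonbasic variables have positive reduced cost at the start.

Each entry in the column ``before'' is at least $-\ell_i-1$, which exceeds $-4\ell_i$. So the first pivot in any level is its switch. After that switch, the variables in the first two rows are deleted from the list, while those in the other rows stay.

The reduced costs of $h_k^\pm$ are negative but exceed $-1/2$. These two variables therefore wait on the list until every level has been switched and every open level $i>k$ has been closed. Then they are the only variables left, and $h_k^+$ enters, opening level $k$. Now $h_k^-$ has reduced cost $-\theta^k$, so it stays on the list and enters. This crossing empties the list and negates $\sigma_k,\dots,\sigma_d$.

All $\pi_i$ and $\sigma_d$ have been negated, so $\pi_i=-\sigma_d$ holds again. The levels $i>k$ are closed, level $k$ has $\sigma_k=1$, and the levels $i<k$ have kept their labels and their values of $\sigma_i$. The new state is ready.

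(b) Only the $p_i$ and the last row of the table occur. Every level is switched and every open level is closed. Afterwards $\kappa_i=1/2$ and $\sigma_i=1$ for all $i$, so no variable is improving.
\end{proof}

\subsection{Bounds for degenerate and nondegenerate problems}
Start from the state in which all levels are closed, $e=(-1,1,\dots,1)$ and $\pi=(1,\dots,1)$. It has $\sigma=(-1,\dots,-1)$ and is ready. By Lemma \ref{lem:oneround}, each round lowers the counter \eqref{eq:counter} by one until it is zero, and one more round follows. So there are exactly $2^d$ rounds, and every sign vector $e$ occurs. This holds however ties between entering variables are broken.

\begin{theorem}\label{thm:deg}
For each $d\ge2$, there is a degenerate LP with $n=16d$, $m=13d$, $\beta=1$ and $\gamma/\delta\le4$ on which the nested largest distance rule, with ratio test ties broken by the smallest index, generates $2^d$ different BFSs.
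\end{theorem}
\begin{proof}
Take $L(d,1/4,0)$ and apply Lemma \ref{lem:norm} with $U=1$ and equal norms. By Lemma \ref{lem:param}, we get $\delta\ge1/2$ and $\gamma\le2$. States with different vectors $e$ have different BFSs, because $h_i^-=0<\hat h_i^-$.
\end{proof}

The same sequence of bases is a run for every $\epsilon\in(0,\epsilon_0]$, and $\epsilon$ affects only the right-hand side. The leaving variables in this example are thus also those selected by a perturbation method against cycling.

\begin{theorem}\label{thm:tight}
For each $d\ge2$, there is a nondegenerate LP with $n=16d$, $m=13d$, $\beta=1$ and $\gamma/\delta\le768\,d^32^d$ on which the nested largest distance rule takes $2^d$ rounds. In particular, for no fixed $0\le\nu<1$ is the number of iterations on nondegenerate LPs bounded by a polynomial in $n$ times $(\gamma/\delta)^\nu$.
\end{theorem}
\begin{proof}
Let $\theta=(1-1/d)/2$ and $\epsilon=\epsilon_0$. Since $1-2\theta=1/d$ and $(1-1/d)^d\ge1/4$, we have $\epsilon\ge2^{-d}/(128d^3)$. Apply Lemma \ref{lem:norm} to $L(d,\theta,\epsilon)$ with $U=2$ and equal norms. By Lemma \ref{lem:param}, the resulting LP is nondegenerate, with $\gamma\le3$ and $\delta\ge\epsilon/2$. Hence $\gamma/\delta\le6/\epsilon\le768\,d^32^d$.
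\end{proof}

Since $\beta=1$, both theorems also hold for the nested version of Dantzig's rule.

\section{Conclusion}
Nested pricing changes the hypothesis that a Kitahara--Mizuno bound needs. The largest distance rule needs control of the column norms and tolerates degeneracy. Its nested version needs nondegeneracy and tolerates arbitrary column norms. The upper bound rests on the monotonicity in Lemma \ref{lem:mono}, which also brings partial pricing and history-based rules into this framework.

Two questions remain. Theorem \ref{thm:tight} determines the exponent of $\gamma/\delta$, but we do not know whether the factor $n-m$ between rounds and iterations is needed in Theorem \ref{thm:free}. Also, the LP of Theorem \ref{thm:deg} has variables that vanish on the whole feasible region. It would be interesting to know whether the same behavior occurs in a natural degenerate class, such as LPs with a totally unimodular matrix and a small integral right-hand side.

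\begin{thebibliography}{99}
\bibitem{kitahara} T. Kitahara, Bounds for the number of basic feasible solutions generated by the simplex method with the largest distance rule, arXiv:2507.04672, 2025.
\end{thebibliography}

\end{document}
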